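# Stable Constrained Estimators in the Gaussian Linear Model: Admissibility up to a Sharp Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much can be gained by replacing a nonlinear estimator of a deterministic vector with any other estimator. The vector lies in a compact convex set and is observed through a linear model in Gaussian noise. Suppose that the estimator takes its values in the set, and that the map from the whitened data to the fitted data is $L$-Lipschitz. We prove that no competitor can reduce the mean-squared error (MSE) everywhere on the set by a factor larger than $2/(1-L)$ when $L\le 1/2$, or $(1+2L)^2$ when $L\ge 1/2$. These factors are the best possible for this class of estimators. They do not depend on the dimension, the set, or the model matrix, which may be ill conditioned or rank deficient. A single prior distribution certifies the bound for all weighted MSEs at once. In particular, least squares on such a set with any convex penalty is admissible up to a factor of 9. Earlier results of this kind concern the prediction error. We also show that the variance of an estimator in the class is at most $1+L^2$ times the minimax MSE, which is again tight, and that a concave penalty can lead to an arbitrarily large factor.

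**Index Terms**—Admissible estimators, convex regularization, dominating estimators, mean-squared error (MSE), nonlinear estimation, Poincaré inequality.

## I. INTRODUCTION

Many signal recovery problems call for estimating a deterministic vector $x$ from data $y=Hx+w$, where $H$ is known, $w$ is noise, and $x$ lies in a given set $\mathcal U$. The mean-squared error (MSE) of an estimator is a function of $x$, so two estimators usually cannot be ranked. The exception is when one of them is better everywhere on $\mathcal U$. A basic requirement on a method is therefore that it be admissible, meaning that no such uniform improvement exists.

For linear estimators this requirement is well understood. Cohen [2] and Rao [3] characterized the admissible ones when $x$ is unrestricted. Eldar [1] showed that on any $\mathcal U$ one convex program both tests admissibility among linear estimators and produces a dominating estimator, and made the test explicit on ellipsoids. This theory allows a general model matrix and measures the error in $x$ itself.

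The methods now used to exploit constraints are mostly nonlinear. They include least squares over a box, a simplex, an $\ell_1$ ball or a nuclear-norm ball, often with an added penalty. Exact admissibility is too much to ask of them. In Gaussian noise, admissible estimators are generalized Bayes rules and hence smooth [4], which projections and thresholding rules are not. The useful question is by what factor such a method can be uniformly improved.

Chatterjee [5] proved that for $H=I$ and white Gaussian noise, least squares on a convex set is admissible up to a universal factor. Chen, Guntuboyina and Zhang [6] extended this to convex penalties, and placed the best factor between 2 and a number of order $10^5$. Kur, Putterman and Rakhlin [7] gave a short proof of Chatterjee's theorem. They bounded the variance of least squares by a multiple of the minimax risk, and removed the bias with a fixed-point theorem.

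For general $H$, these theorems concern the prediction error $\|H(\hat x-x)\|^2$. Converting them to the MSE costs the condition number of $H^TH$. They therefore say little about deconvolution, and nothing about the MSE in underdetermined models. To our knowledge, no bound independent of $H$ has been published for the MSE.

In this paper we obtain such a bound, for a class defined by only two properties. The estimate must lie in $\mathcal U$, and the fitted data $H\hat x$ must be an $L$-Lipschitz function of $y$. For Gaussian noise and compact convex $\mathcal U$, we determine the exact worst-case admissibility factor of this class as a function of $L$. The bound holds for every $H$ and every weighting of the error. Convex regularization has $L=1$, for which the factor is 9.

The proof constructs a prior under which the given estimator is nearly Bayes. We feed the estimate back into the model as the next signal, shrink it toward a fixed anchor point, and take the stationary distribution of this loop. Stationarity ties the error of the estimator to the spread of the prior, separately in every direction. The Lipschitz property gives the prior a Poincaré inequality, which prevents any competitor from removing more than a fixed fraction of that spread. The last step uses a correlation bound of Klartag and Ordentlich [8], and the use of a fixed point to cancel the bias is taken from [7]. The feedback prior is the new ingredient.

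Section II sets up the problem. Section III proves the main theorem, and Section IV shows that it is tight. Section V compares the variance with the minimax MSE. Section VI applies the results to convex and nonconvex penalties. Section VII treats unbounded sets, other error norms and non-Gaussian noise.

## II. PROBLEM FORMULATION AND MAIN RESULTS

All vectors are real. A complex model with circular noise is covered by stacking real and imaginary parts. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal N(A)$ for the null space of $A$, and $A\succeq 0$ when $A$ is symmetric and nonnegative definite.

The observations are

$$y=Hx+w, \tag{1}$$

where $H$ is a known $n\times m$ matrix of any rank, $x\in\mathcal U\subseteq\mathbb R^m$, and $w$ is zero-mean Gaussian with a known positive definite covariance $C_w$. Multiplying (1) by $C_w^{-1/2}$, we assume from now on that $C_w=I$.

An estimator is a Borel function $\hat x=\varphi(y)$. For $W\succeq0$, its weighted MSE is

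$$\epsilon_W(\varphi,x)=E\{(\varphi(y)-x)^TW(\varphi(y)-x)\}. \tag{2}$$

The choice $W=I$ gives the MSE, $W=H^TH$ gives the prediction error, and $W=vv^T$ gives the error in the single component $v^Tx$.

An estimator $\eta$ *dominates $\varphi$ by a factor $c$* on $\mathcal U$ if

$$c\,\epsilon_W(\eta,x)<\epsilon_W(\varphi,x)\quad\text{for all }x\in\mathcal U. \tag{3}$$

For $c=1$ this is strict domination in the sense of [1]. We call $\varphi$ *$\kappa$-admissible* if no estimator, linear or not, dominates it by a factor $c>\kappa$. Like ordinary admissibility, this excludes uniform improvements only. It does not imply that the worst-case MSE is nearly minimax.

We call $\varphi$ *feasible* if $\varphi(y)\in\mathcal U$ for all $y$. For $L>0$, we call it *$L$-stable* if

$$\|H\varphi(y)-H\varphi(y')\|\le L\|y-y'\|\quad\text{for all }y,y'. \tag{4}$$

Condition (4) involves only the fitted data. The estimate itself may be very sensitive to $y$, or even discontinuous.

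We address three questions.

1. Is a feasible, stable estimator $\kappa$-admissible with $\kappa$ independent of $H$, $W$ and $\mathcal U$?
2. What is the smallest such $\kappa$?
3. How much of the MSE of such an estimator is unavoidable?

For compact convex $\mathcal U$, Theorems 1 and 2 answer the first two. The smallest factor is

$$\kappa(L)=\begin{cases}2/(1-L),&0<L\le 1/2,\\ (1+2L)^2,&L\ge 1/2.\end{cases} \tag{5}$$

Theorem 3 addresses the third: up to the factor $1+L^2$, the entire variance is unavoidable.

Neither hypothesis can be dropped. For $H=I$ the estimator $\hat x=y$ is 1-stable, yet on a small ball about the origin $\hat x=0$ dominates it by an arbitrarily large factor. Section VI-B gives a feasible estimator for which the lack of stability has the same effect.

## III. ADMISSIBILITY OF STABLE ESTIMATORS ON COMPACT CONVEX SETS

**Theorem 1:** In the Gaussian model (1), let $H$ be arbitrary, let $\mathcal U$ be compact and convex, and let $\varphi$ be feasible and $L$-stable. Then there is a probability distribution $\pi$ on $\mathcal U$ such that

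$$\int\epsilon_W(\varphi,x)\,d\pi(x)\le\kappa(L)\int\epsilon_W(\eta,x)\,d\pi(x) \tag{6}$$

for every estimator $\eta$ and every $W\succeq0$. In particular, $\varphi$ is $\kappa(L)$-admissible on $\mathcal U$ for every $W\succeq 0$.

The distribution $\pi$ does not depend on $W$. Hence (6) is a matrix inequality: under $\pi$, the error correlation matrix of $\varphi$ is at most $\kappa(L)$ times that of the Bayes estimator. The proof rests on two lemmas.

### A. A Correlation Bound

We say that a random vector $u$ *has Poincaré constant $p$* if

$$\operatorname{Var}g(u)\le p\,E\|\nabla g(u)\|^2 \tag{7}$$

for every $C^1$ function $g$ that is bounded and has a bounded gradient. The Gaussian Poincaré inequality [9] states that a standard Gaussian vector satisfies (7) with $p=1$, for all Lipschitz $g$. By the chain rule, an $\ell$-Lipschitz function of a standard Gaussian vector has Poincaré constant $\ell^2$.

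The following lemma is known [8]. We include its short proof.

**Lemma 1:** Let $x$ be random and independent of $w$, and suppose that $u=Hx$ has Poincaré constant $p$. Let $\alpha=\alpha(x)$ and $\beta=\beta(y)$ be square-integrable scalars. Then

$$\operatorname{Cov}(\alpha,\beta)^2\le\frac{p}{1+p}\operatorname{Var}\alpha\,\operatorname{Var}\beta, \tag{8}$$

$$E(\beta-\alpha)^2\ge\frac{\operatorname{Var}\alpha}{1+p}. \tag{9}$$

*Proof:* By approximation in mean square, we may assume that $\beta$ is bounded. For $z\in\mathbb R^n$ let $g(z)=E\beta(z+w)$. This function is smooth and bounded, with bounded gradient $\nabla g(z)=E\{w\beta(z+w)\}$. The components of $w$ are orthonormal and have zero mean, so Bessel's inequality gives

$$\|\nabla g(z)\|^2\le\operatorname{Var}\beta(z+w). \tag{10}$$

From (7), (10) and the law of total variance,

$$\operatorname{Var}g(u)\le p\,E\{\operatorname{Var}(\beta\mid x)\}=p\,(\operatorname{Var}\beta-\operatorname{Var}g(u)).$$

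Thus $\operatorname{Var}g(u)\le\rho^2\operatorname{Var}\beta$, where $\rho^2=p/(1+p)$. Since $\operatorname{Cov}(\alpha,\beta)=\operatorname{Cov}(\alpha,g(u))$, the Cauchy–Schwarz inequality yields (8).

Let $\sigma$ and $\tau$ be the standard deviations of $\alpha$ and $\beta$. Then

$$E(\beta-\alpha)^2\ge\tau^2-2\rho\sigma\tau+\sigma^2\ge(1-\rho^2)\sigma^2,$$

which is (9). ∎

If $\beta$ is not square integrable, then (9) still holds, because its left side is infinite.

### B. The Feedback Prior

Fix an anchor $a\in\mathcal U$ and a gain $\theta\in(0,1]$, and consider the loop

$$x_{k+1}=(1-\theta)a+\theta\,\varphi(Hx_k+w_k), \tag{11}$$

where the $w_k$ are independent copies of $w$. Our prior is its stationary distribution, which we construct by the usual contraction argument for iterated random maps [10]. For use in Section VII we allow $\mathcal U$ to be unbounded, and assume that for some constant $c_1$

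$$\|\varphi(y)\|\le c_1(1+\|y\|)\quad\text{for all }y. \tag{12}$$

A feasible estimator on a compact set always satisfies (12).

**Lemma 2:** Let $\mathcal U$ be closed and convex. Let $\varphi$ be feasible and $L$-stable and satisfy (12), and suppose that $\rho=\theta L<1$. For each $a\in\mathcal U$ there is a distribution $\pi_a$ on $\mathcal U$, with finite second moments, such that the following hold when $x\sim\pi_a$ is independent of $w$:

1. $(1-\theta)a+\theta\varphi(y)$ has distribution $\pi_a$;
2. $u=Hx$ has Poincaré constant $p=\rho^2/(1-\rho^2)$, and $E\|u-Eu\|^2\le np$;
3. $t(a)=E\varphi(y)$ defines a continuous map from $\mathcal U$ to $\mathcal U$.

*Proof:* Let $\psi=H\varphi$. For a distribution $\mu$ on $\mathbb R^n$ with finite second moments, let $T_a\mu$ be the distribution of

$$(1-\theta)Ha+\theta\psi(u+w),$$

where $u\sim\mu$ is independent of $w$. Let $d(\mu,\mu')$ be the infimum of $(E\|u-u'\|^2)^{1/2}$ over all couplings of $\mu$ and $\mu'$. This is the quadratic Wasserstein metric, which is complete. Using the same $w$ for both members of a coupling, we obtain from (4)

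$$d(T_a\mu,T_{a'}\mu')\le(1-\theta)\|H(a-a')\|+\rho\,d(\mu,\mu').$$

Hence $T_a$ has a unique fixed point $\mu_a$, its iterates converge to $\mu_a$, and

$$d(\mu_a,\mu_{a'})\le\frac{1-\theta}{1-\rho}\|H(a-a')\|. \tag{13}$$

1) Define $\pi_a$ as the distribution of $(1-\theta)a+\theta\varphi(u+w)$ with $u\sim\mu_a$. It is supported on $\mathcal U$ by feasibility and convexity, and it has finite second moments by (12). If $x\sim\pi_a$, then $Hx$ has distribution $T_a\mu_a=\mu_a$. This proves the first statement.

2) Let $u_0=0$ and $u_{k+1}=(1-\theta)Ha+\theta\psi(u_k+w_k)$. Suppose that $u_k'$ is generated in the same way from another sequence $w'_j$. By induction and the Cauchy–Schwarz inequality,

$$\|u_k-u_k'\|\le\sum_{j<k}\rho^{k-j}\|w_j-w_j'\|\le\sqrt p\,\Big(\sum_{j<k}\|w_j-w_j'\|^2\Big)^{1/2}. \tag{14}$$

Thus $u_k$ is a $\sqrt p$-Lipschitz function of a standard Gaussian vector. It satisfies (7), and each of its components has variance at most $p$. Both properties pass to the limit in the metric $d$.

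3) The mean $t(a)$ lies in $\mathcal U$ because $\mathcal U$ is closed and convex. We have $t(a)=\int\bar\varphi\,d\mu_a$, where $\bar\varphi(z)=E\varphi(z+w)$. This Gaussian convolution is continuous and grows at most linearly, so continuity of $t$ follows from (13). ∎

### C. Comparison With an Arbitrary Estimator

We now choose

$$\theta^2=\min\Big\{1,\frac1{L(1+2L)}\Big\}, \tag{15}$$

for which $\theta L<1$. The next result holds for every anchor. It shows that under $\pi_a$, only a constant offset can keep $\varphi$ from being nearly Bayes.

**Proposition 1:** Under the hypotheses of Lemma 2, with $\theta$ given by (15), let $b_a=(1-\theta)(t(a)-a)$. Then for every estimator $\eta$ and every $W\succeq0$,

$$\int\epsilon_W(\varphi,x)\,d\pi_a\le\kappa(L)\int\epsilon_W(\eta,x)\,d\pi_a+b_a^TWb_a. \tag{16}$$

*Proof:* Every term of (16) is additive in $W$, so it suffices to treat $W=vv^T$. Let $x\sim\pi_a$, and put $\alpha=v^Tx$, $\beta=v^T\varphi(y)$ and $\sigma^2=\operatorname{Var}\alpha$.

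By statement 1) of Lemma 2, $\alpha$ has the same distribution as $(1-\theta)v^Ta+\theta\beta$. Therefore

$$E(\beta-\alpha)=v^Tb_a,\qquad\operatorname{Var}\beta=\sigma^2/\theta^2.$$

By statement 2), Lemma 1 applies with $p/(1+p)=\theta^2L^2$. From (8) we get $|\operatorname{Cov}(\alpha,\beta)|\le L\sigma^2$, and so

$$E(\beta-\alpha)^2\le(1+2L+\theta^{-2})\,\sigma^2+(v^Tb_a)^2. \tag{17}$$

Applying (9) to the competitor gives

$$E(v^T\eta(y)-\alpha)^2\ge(1-\theta^2L^2)\,\sigma^2. \tag{18}$$

Together, (17) and (18) prove (16) with the constant

$$\frac{1+2L+\theta^{-2}}{1-\theta^2L^2}.$$

If $L\le1/2$, then $\theta=1$ and the constant is $2/(1-L)$. If $L\ge1/2$, then the numerator is $(1+L)(1+2L)$ and the denominator is $(1+L)/(1+2L)$, so the constant is $(1+2L)^2$. ∎

*Proof of Theorem 1:* By statement 3) of Lemma 2 and Brouwer's fixed-point theorem, there is an $a\in\mathcal U$ with $t(a)=a$. For this anchor $b_a=0$, and (16) becomes (6) with $\pi=\pi_a$. The left side of (6) is finite. If (3) held for some $c>\kappa(L)$, then integrating it against $\pi$ would contradict (6). ∎

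## IV. TIGHTNESS OF THE ADMISSIBILITY FACTOR

Both branches of (5) are approached on a Euclidean ball.

**Theorem 2:** Let $L>0$ and $0<c<\kappa(L)$, and take $H=W=I$. For all large enough $m$, there exist a ball $\mathcal U\subset\mathbb R^m$ and a feasible $L$-stable estimator that is dominated on $\mathcal U$ by the factor $c$.

*Proof:* Let $\mathcal U=\{x:\|x\|^2\le Sm\}$, where

$$S=\begin{cases}L^2/(1-L^2),&L\le1/2,\\ L^2(1+2L)^2,&L>1/2.\end{cases}$$

Let $\varphi(y)$ be the projection of $-Ly$ onto $\mathcal U$. This estimator is feasible and $L$-stable.

Write $\|x\|^2=sm$, with $0\le s\le S$. The competitor is the James–Stein estimator $\eta(y)=(1-(m-2)/\|y\|^2)y$, which for $m\ge3$ satisfies [11]

$$\epsilon_I(\eta,x)\le2+\frac{(m-2)\|x\|^2}{m-2+\|x\|^2}\le2+\frac{ms}{1+s}. \tag{19}$$

We compare $\varphi$ with the linear estimator $-\lambda y$, where $\lambda=\min\{L,\sqrt{S/(1+s)}\}$. The latter has MSE $m\,r(s)$, with

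$$r(s)=(1+\lambda)^2s+\lambda^2.$$

The distance between the two estimates is

$$\|\varphi(y)+\lambda y\|=\big|\min\{L\|y\|,\sqrt{Sm}\}-\lambda\|y\|\big|.$$

This is an $L$-Lipschitz function of $\|y\|$ that vanishes at $\|y\|=\sqrt{m(1+s)}$. Moreover,

$$E\big(\|y\|-\sqrt{m(1+s)}\big)^2\le\frac{\operatorname{Var}\|y\|^2}{m(1+s)}=\frac{2+4s}{1+s}\le4.$$

The triangle inequality now gives

$$\sqrt{\epsilon_I(\varphi,x)}\ge\sqrt{m\,r(s)}-2L. \tag{20}$$

We claim that

$$r(s)\ge\kappa(L)\frac{s}{1+s},\qquad0\le s\le S. \tag{21}$$

This is clear for $s=0$. If $s>0$ and $\lambda=L$, then

$$\frac{1+s}{s}\,r(s)=(1+L)^2s+\frac{L^2}{s}+(1+L)^2+L^2. \tag{22}$$

The right side decreases up to $s=L/(1+L)$, where it takes its minimum value $(1+2L)^2$. There are two cases.

- For $L\le1/2$, we have $\lambda=L$ on all of $[0,S]$, and $S\le L/(1+L)$. Hence (22) is smallest at $s=S$, where it equals $2/(1-L)$.
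- For $L>1/2$, it remains to treat $\lambda<L$. Then $1+s>S/L^2=\kappa(L)$, and (21) follows from $r(s)\ge s$.

By (19) and (21), $\epsilon_I(\eta,x)\le2+m\,r(s)/\kappa(L)$. The function $r$ is bounded away from zero on $[0,S]$. Comparing with (20), we conclude that $c\,\epsilon_I(\eta,x)<\epsilon_I(\varphi,x)$ for all $x\in\mathcal U$ once $m$ is large. ∎

## V. VARIANCE AND THE MINIMAX MSE

A single pass through the model gives a bound that holds at every parameter value. For least squares and the prediction error, a bound of this form with an unspecified constant appears in [7].

**Theorem 3:** In the Gaussian model (1), let $H$ be arbitrary, let $\mathcal U$ be compact, and let $\varphi$ be feasible and $L$-stable. Let $\Sigma(x_0)$ be the covariance of $\varphi(Hx_0+w)$. Then for every $x_0\in\mathcal U$ and every $W\succeq0$,

$$\operatorname{Tr}(W\Sigma(x_0))\le(1+L^2)\,\inf_\eta\,\sup_{x\in\mathcal U}\epsilon_W(\eta,x). \tag{23}$$

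The constant $1+L^2$ cannot be reduced.

*Proof:* Let $x=\varphi(Hx_0+w')$, where $w'$ is an independent copy of $w$. Then $x$ lies in $\mathcal U$, its covariance is $\Sigma(x_0)$, and $Hx$ has Poincaré constant $L^2$. Write $W=\sum_iv_iv_i^T$, apply (9) to $v_i^Tx$ and $v_i^T\eta(y)$, and sum over $i$. The average of $\epsilon_W(\eta,x)$ is then at least $\operatorname{Tr}(W\Sigma(x_0))/(1+L^2)$, which proves (23).

For tightness, take $H=W=I$. Let $\mathcal U$ be the ball of radius $L\sqrt m$ about the origin, and let $\varphi(y)$ be the projection of $Ly$ onto $\mathcal U$. Then

$$\operatorname{Tr}\Sigma(0)=L^2E\min\{\|w\|^2,m\}\ge L^2(m-\sqrt{2m}).$$

The estimator $L^2y/(1+L^2)$ has MSE at most $mL^2/(1+L^2)$ on $\mathcal U$. Letting $m\to\infty$ completes the proof. ∎

Thus a feasible stable estimator can be far from minimax only through its bias. Read in the other direction, (23) is a lower bound on the minimax MSE that can be evaluated by simulating one estimator.

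## VI. EXAMPLES

### A. Regularized Least Squares

Let $f$ be a real-valued penalty on $\mathcal U$, and let $\varphi$ be any estimator with

$$\varphi(y)\in\arg\min_{x\in\mathcal U}\Big\{\tfrac12\|y-Hx\|^2+f(x)\Big\}\quad\text{for all }y. \tag{24}$$

The minimizer need not be unique.

**Corollary 1:** Let $\mathcal U$ be compact and convex, and suppose that $f(x)+\frac\gamma2\|Hx\|^2$ is convex for some $0\le\gamma<1$. Then for every $H$ and every $W\succeq0$, the estimator (24) is $\big(\frac{3-\gamma}{1-\gamma}\big)^2$-admissible. If $f$ is convex, then the estimator is 9-admissible, and its variance is at most twice the minimax MSE.

*Proof:* Let $F(x)=f(x)+\frac\gamma2\|Hx\|^2$, $\hat x=\varphi(y)$ and $\hat x'=\varphi(y')$. Comparing $\hat x$ with points on the segment toward $\hat x'$, and using the convexity of $F$, we obtain

$$(y-(1-\gamma)H\hat x)^TH(\hat x'-\hat x)\le F(\hat x')-F(\hat x).$$

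Adding the same inequality with the two observations exchanged gives

$$(1-\gamma)\|H(\hat x-\hat x')\|^2\le(y-y')^TH(\hat x-\hat x'). \tag{25}$$

Hence $\varphi$ is $1/(1-\gamma)$-stable, and Theorems 1 and 3 apply. ∎

The estimator does not have to minimize anything. Inequality (25) with $\gamma=0$ also holds for solutions of $H^T(y-H\hat x)\in A(\hat x)$, where $A$ is a monotone operator, as in the learned reconstruction methods of [12]. Such estimators are therefore 9-admissible on any compact convex set that contains their values.

### B. A Concave Penalty

The range $\gamma<1$ in Corollary 1 cannot be extended to its endpoint.

**Proposition 2:** For every $c>0$ there exist an invertible $H$ and a compact convex $\mathcal U$ such that the estimator (24) with $f(x)=-\frac12\|Hx\|^2$ is dominated in MSE by the factor $c$. The dominating estimator is $H^{-1}y$.

*Proof:* Partition $x=(x_1,x_2,x_3)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, and partition $y$ in the same way. Let $H=\operatorname{diag}(1,\sqrt{2k}\,I_{2k})$, so that $H^{-1}y$ has MSE 2. Fix $R\ge1$, and choose $\mathcal U$ so that $H\mathcal U$ is the convex hull of

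$$\{(R,z,0):\|z\|=R^2\}\cup\{(-R,0,z):\|z\|=R^2\}.$$

With this penalty, (24) maximizes $y^THx$ over $\mathcal U$. Almost surely, therefore,

$$\hat x_1=R\operatorname{sign}\big(\|y_2\|-\|y_3\|+2y_1/R\big).$$

The means of $y_2$ and $y_3$ have norm at most $R^2$. As $k\to\infty$ with $R$ fixed, the central limit theorem shows that $\|y_2\|-\|y_3\|$ tends to a standard Gaussian variable, uniformly over $x\in\mathcal U$. The variable $y_1$ is independent of this difference, and $|2y_1/R|\le4$ with probability at least $1/2$.

For large $k$, each value of $\hat x_1$ therefore has probability at least $c_0$ at every $x\in\mathcal U$, where $c_0>0$ is an absolute constant. One of the two values is at distance at least $R$ from $x_1$. Hence the MSE is at least $c_0R^2$ throughout $\mathcal U$, and it suffices to take $R^2>2c/c_0$. ∎

## VII. UNBOUNDED SETS, OTHER ERROR MEASURES AND NON-GAUSSIAN NOISE

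### A. Unbounded Sets

On an unbounded set an additional condition is needed. For $H=I$ and $\mathcal U=\mathbb R^m$, the estimator $y+b$ is feasible and 1-stable, but $y$ dominates it by an arbitrarily large factor when $b$ is large. Such offsets are excluded if one noiseless observation is fitted exactly.

**Theorem 4:** In the Gaussian model (1), let $\mathcal U$ be closed and convex. Let $\varphi$ be feasible and 1-stable and satisfy (12), and suppose that $H\varphi(Hx_0)=Hx_0$ for some $x_0\in\mathcal U$. Then $\varphi$ is 9-admissible for every $W\succeq0$ with $\mathcal N(W)\subseteq\mathcal N(H)$. This includes the MSE and the prediction error.

*Proof:* The argument is given in Appendix A. ∎

When $H$ has full column rank, (12) follows from stability. For the estimator (24), any minimizer of $f$ on $\mathcal U$ can serve as $x_0$. Thus, for $H$ of full column rank, Theorem 4 covers least squares on every closed convex set, with any convex penalty that attains its minimum there.

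### B. Other Error Measures

Let $\|\cdot\|_X$ be a norm on $\mathbb R^m$. Its Gaussian $K$-convexity constant is the smallest $K$ such that

$$E\Big\|\sum_iw_i\,E\{w_iF(w)\}\Big\|_X^2\le K^2E\|F(w)\|_X^2 \tag{26}$$

for standard Gaussian vectors $w$ of any dimension and all square-integrable $F$. It is known that $K\le C\log(m+1)$ for every norm, with $C$ an absolute constant. For the $\ell_q$ and Schatten $q$-norms with $1<q<\infty$, the constant $K$ is bounded in terms of $q$ alone [13], [14].

**Theorem 5:** Under the hypotheses of Theorem 1, with $L\ge1$, the estimator $\varphi$ is $4(1+\sqrt2L)^2(1+K)^2$-admissible for the error measure $E\|\hat x-x\|_X^2$.

*Proof:* The argument is given in Appendix B. ∎

### C. Non-Gaussian Noise

**Proposition 3:** Let $\mathcal U$ be compact and convex, and let $\varphi$ be feasible and $L$-stable with $L\ge1$. Suppose that $w$ has finite second moments and satisfies (7) with constant $P$ for all Lipschitz $g$. Suppose also that $w$ has a weakly differentiable density $q$ whose Fisher information matrix is at most $J\,I$. Then $\varphi$ is $(1+\sqrt2L)^2(1+PJ)$-admissible for every $H$ and every $W\succeq0$.

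*Proof:* In Lemma 1 we now have $\nabla g(z)=-E\{\beta(z+w)\nabla\log q(w)\}$. The score has zero mean, so (10) holds with an extra factor $J$. Hence (9) holds with $pJ$ in place of $p$.

Take $\theta=1/(\sqrt2L)$. By (14), $u_k$ is a 1-Lipschitz function of $(w_0,\dots,w_{k-1})$. Poincaré inequalities are preserved under products [9], so the construction of Lemma 2 gives $p=P$. The function $\bar\varphi$ is still continuous, being the convolution of a bounded function with a density.

Choose $a$ with $t(a)=a$. In the notation of Proposition 1, the triangle inequality gives $E(\beta-\alpha)^2\le(1+1/\theta)^2\sigma^2$, while every competitor has error at least $\sigma^2/(1+PJ)$. ∎

For independent, identically distributed noise components, $P$ and $J$ are those of a single component, so the factor is again independent of the dimension. For Laplace noise, $PJ=4$.

## VIII. CONCLUSION

In the Gaussian linear model with a compact convex constraint, an estimator that respects the constraint and fits the data stably can be uniformly improved only by a bounded factor. We found the exact worst-case value of this factor in terms of the Lipschitz constant. The model matrix and the weighting of the error play no role in it. This gives constrained and convex-regularized least squares an MSE guarantee that survives arbitrary ill conditioning.

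Two questions remain open. The extremal estimators of Theorem 2 do not come from convex penalties, so for that subclass we know only that the best factor lies between the value 2 of [6] and our value 9. We also do not know whether the dependence on $K$ in Theorem 5 is necessary.

## APPENDIX A
## PROOF OF THEOREM 4

After translating $x$ by $x_0$ and $y$ by $Hx_0$, we may assume that $0\in\mathcal U$ and that $\psi=H\varphi$ satisfies $\psi(0)=0$. Then $\|\psi(y)\|\le\|y\|$. If $\psi$ vanishes identically, then $\varphi$ is $1/2$-stable, and Proposition 1 with $\theta=1$ and $b_a=0$ proves the claim. We therefore assume that $\psi\not\equiv0$.

We first show that the offset $b_a$ can be made arbitrarily small. For $L=1$ we have $\theta=1/\sqrt3$ and $p=1/2$. Under $\pi_a$,

$$Ey=(1-\theta)Ha+\theta Ht(a),\qquad E\|y-Ey\|^2\le 3n/2.$$

By Jensen's inequality,

$$\|Ht(a)\|^2\le E\|y\|^2\le(1-\theta)\|Ha\|^2+\theta\|Ht(a)\|^2+3n/2.$$

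Bounding $\|Ht(a)\|^2$ on the right by $E\|y\|^2$, and setting $D=3n/(2-2\theta)$, we obtain

$$\|Ht(a)\|^2\le E\|y\|^2\le\|Ha\|^2+D. \tag{27}$$

Fix $0<\delta<1$. If $\|Ha\|^2\le D/\delta$, then (12) and (27) give $\|t(a)\|\le c_2/\sqrt\delta$, where $c_2=c_1(1+\sqrt{2D})$. In addition,

$$(1-\delta)^2\|Ht(a)\|^2\le(1-\delta)^2(1+\delta)D/\delta\le D/\delta.$$

The continuous map $a\mapsto(1-\delta)t(a)$ therefore sends the compact convex set

$$\{a\in\mathcal U:\|Ha\|^2\le D/\delta,\ \|a\|\le c_2/\sqrt\delta\}$$

into itself. At a fixed point, $b_a=(1-\theta)\delta\,t(a)$, so $\|b_a\|\le c_2\sqrt\delta$.

Next we show that

$$\inf_{x\in\mathcal U}\epsilon_W(\varphi,x)>0. \tag{28}$$

Since $\mathcal N(W)\subseteq\mathcal N(H)$, the matrix $W$ is at least a positive multiple of $H^TH$. If (28) fails, there are vectors $u_k=Hx_k$ such that the functions

$$e_k(z)=\psi(u_k+z)-u_k$$

satisfy $E\|e_k(w)\|^2\to0$. These functions are 1-Lipschitz, so they tend to zero uniformly on bounded sets. Let $z_k=-u_k/\max\{1,\|u_k\|\}$. Then $\|z_k\|\le 1$ and

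$$\|e_k(z_k)\|\ge\|u_k\|-\|u_k+z_k\|=\min\{1,\|u_k\|\}.$$

Thus $u_k\to0$. It follows that $\psi(z)=\lim_ke_k(z)=0$ for every $z$, contrary to our assumption.

Finally, suppose that some $\eta$ dominates $\varphi$ by a factor $c>9$. By (16),

$$(1-9/c)\int\epsilon_W(\varphi,x)\,d\pi_a\le b_a^TWb_a\quad\text{for all }a\in\mathcal U.$$

The right side can be made arbitrarily small, which contradicts (28). ∎

## APPENDIX B
## PROOF OF THEOREM 5

For a random vector $Z$, write $[Z]=(E\|Z\|_X^2)^{1/2}$. We use the Maurey–Pisier inequality [14]. If $\xi$ and $\xi'$ are independent standard Gaussian vectors and $F$ is Lipschitz with Jacobian $DF$, then

$$[F(\xi)-EF(\xi)]\le 2\,[DF(\xi)\xi']. \tag{29}$$

(The constant 2 is a rounding of $\pi/2$.)

Apply Lemma 2 with $\theta=1/(\sqrt2L)$, so that $p=1$. Choose $a$ with $t(a)=a$, and let $x\sim\pi_a$ and $u=Hx$. Then $Ex=a$, and $\theta(\varphi(y)-a)$ has the same distribution as $x-a$. Therefore

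$$[\varphi(y)-x]\le(1+\sqrt2L)\,[x-a]. \tag{30}$$

Let $\eta$ be any estimator. Replacing $\eta(y)$ by $a$ whenever $\|\eta(y)-a\|_X>2\max_{z\in\mathcal U}\|z-a\|_X$ does not increase its error, so we may assume that $\eta$ is bounded. Put $r=[\eta(y)-x]$ and $g(z)=E\eta(z+w)$. Jensen's inequality gives $[g(u)-x]\le r$ and $\|Eg(u)-a\|_X\le r$. Hence

$$[x-a]\le2r+[g(u)-Eg(u)]. \tag{31}$$

Apply (29) to $g(u_k)$, where $u_k$ is the 1-Lipschitz function of $\xi=(w_0,\dots,w_{k-1})$ in (14). Given $\xi$, the vector $Du_k(\xi)\xi'$ is Gaussian with covariance at most $I$. Adding an independent zero-mean Gaussian vector raises this covariance to $I$, and by Jensen's inequality this can only increase the right side of (29). Since $g$ and $Dg$ are bounded and continuous, we may let $k\to\infty$ to obtain

$$[g(u)-Eg(u)]\le2\,[Dg(u)w]. \tag{32}$$

For fixed $x$, the vector $Dg(u)w$ is the sum on the left of (26) for the function $F(w)=\eta(u+w)-x$. Thus $[Dg(u)w]\le Kr$. Combining this with (30)–(32) gives

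$$[\varphi(y)-x]\le2(1+\sqrt2L)(1+K)\,r.$$

Squaring and arguing as in the proof of Theorem 1 completes the proof. ∎
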